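\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\cI}{\mathcal I}
\newcommand{\Rbar}{\overline R_T}
\newcommand{\hL}{\widehat L}
\newcommand{\algbdb}{\texttt{Versatile-DB}}

\title{Versatile Dueling Bandits Revisited:\\ A Best-of-Both-Worlds Analysis by Completing Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the best-of-both-worlds theorem of Saha and Gaillard for $K$-armed dueling bandits, in which two copies of Tsallis-INF play against each other. We give a short proof that uses no result on multi-armed bandits or online convex optimization. It consists of a telescoping identity, a one-round estimate obtained by completing squares, and the Cauchy--Schwarz inequality. The new step is to estimate the two players together, using that their losses sum to one. Unlike earlier simplified analyses of Tsallis-INF, this one loses nothing in the constants. The pseudo-regret is at most $4\sqrt{(K-1)T}$ for arbitrary preferences, and at most $\sum_{k\neq k^*}(4\log T+9)/\Delta_k+C$ under the self-bounding constraint. Both bounds are slightly sharper than the original ones.
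\end{abstract}

\section{Introduction}

In many applications a learner can find out which of two items a user prefers, but cannot obtain a numerical score for either. Dueling bandits \citep{Yue12} model online learning from such comparisons. The learner rarely knows whether the preferences are stable over time, so it needs an algorithm that does well whether they are or not.

\paragraph{Dueling Bandits Problem (DB)} In each of $T$ rounds the learner picks two of $K$ arms and sees which one wins. Its regret measures how strongly a fixed arm would have been preferred to the arms it picked. The winning probabilities may be constant (the stochastic setting) or vary arbitrarily (the adversarial setting).

\paragraph{Related Works} \citet{Ailon14} proposed to let two multi-armed bandit (MAB) algorithms each choose one arm of the duel. \citet{ZS21} showed that Tsallis-INF, which goes back to \citet{AB09}, is optimal for both stochastic and adversarial MAB, and used it in this way for utility-based preferences. \citet[Theorem~3]{SG22} treated general preferences. For the same algorithm, which they call \algbdb, they bound the pseudo-regret by
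\begin{equation}\label{eq:old1}
\Rbar\le 4\sqrt{KT}+1
\end{equation}
in every environment, and by
\begin{equation}\label{eq:old2}
\Rbar\le \sum_{k\ne k^*}\frac{4\log T+12}{\Delta_k}+4\log T+\frac1{\Delta_{\min}}+\frac32\sqrt K+8+C
\end{equation}
under the self-bounding constraint \eqref{eq:self} below, where $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. \citet{AGS26} use this theorem as a black box for multi-dueling bandits.

The proof of \eqref{eq:old2} imports an intermediate estimate from \citet{ZS21}, averages it over the two players, and returns to that paper for the final optimization. The work therefore lies in the MAB analysis, which uses conjugate potentials, corrections linear in the arm probabilities, and a gap-dependent split of the horizon. \citet{MS21} sharpen the final optimization.

The simplest analysis of Tsallis-INF that we know is that of \citet{LO25}. It replaces conjugates by a local-norm lemma. This requires a Taylor expansion with the Hessian at an intermediate point, an auxiliary unconstrained iterate, and a multiplicative comparison of that iterate with the true one. The regularizer is doubled, and the leading constants $4$ and $4$ of \eqref{eq:old1} and \eqref{eq:old2} become $32$ and $256$. \citet{ILTW25} give another streamlined analysis for zero-sum games, also at the price of larger constants. All these proofs estimate one player at a time.

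\paragraph{Unresolved Question} The known short proofs do not yield \eqref{eq:old1} or \eqref{eq:old2}, so we ask:
\begin{center}
\emph{Is there an elementary proof of the full guarantee, constants included?}
\end{center}

\paragraph{Our Contributions} We give such a proof.
\begin{enumerate}
\item \textbf{A joint estimate for the two players.} The delicate part of a Tsallis-INF analysis is to remove the best arm from the bound. Because the two losses sum to one, the crudest estimate already does so, unless both players choose the best arm. In that case both losses equal $1/2$, and completing one more square suffices (Lemma~\ref{lem:duel}).
\item \textbf{A short self-contained proof.} The whole argument is Lemma~\ref{lem:id}, Lemma~\ref{lem:duel} and the summation in Appendix~\ref{app:main}. It needs no conjugate, Taylor expansion, auxiliary iterate, multiplicative comparison of iterates, or split of the horizon.
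\item \textbf{Slightly sharper bounds.} In \eqref{eq:old2}, the constant $12$ becomes $9$ and the four terms between the sum and $C$ disappear (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Problem Formulation}\label{sec:prob}

\textbf{Notations.} Let $K\ge2$, $[K]=\{1,\dots,K\}$, and let $\cI=\{-1,+1\}$ index the players. We write $e_k$ for the $k$-th basis vector and $\|\cdot\|$ for the Euclidean norm. Square roots of vectors are taken coordinatewise, so that $w\mapsto\sqrt w$ maps the probability simplex onto $S=\{y\in[0,1]^K:\|y\|=1\}$. For $y\in S$ and $t\ge1$, put
\[
h(y)=\sum_{k=1}^K y(k)-1\ge0,\qquad
\delta_t=2\sqrt t-2\sqrt{t-1}=\int_{t-1}^t\frac{du}{\sqrt u}\ge\frac1{\sqrt t}.
\]

\noindent\textbf{Setup.} At round $t$ the environment chooses $P_t\in[0,1]^{K\times K}$ with $P_t(k,k')+P_t(k',k)=1$. This choice may depend on the past and on the environment's own randomness. We write $\E_t$ for expectation given the past and $P_t$. Each player $i\in\cI$ then draws an arm $k_{i,t}$ and receives a loss $\ell_{i,t}$. If the arms differ, $k_{i,t}$ wins with probability $P_t(k_{i,t},k_{-i,t})$; the winner has loss $0$ and the loser has loss $1$. If the arms coincide, both losses are $1/2$, as in \citet[Section~4]{SG22}. In all cases,
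\begin{equation}\label{eq:losses}
\ell_{+1,t}+\ell_{-1,t}=1,\qquad
\E_t[\ell_{i,t}\mid k_{+1,t},k_{-1,t}]=1-P_t(k_{i,t},k_{-i,t}).
\end{equation}

\noindent\textbf{Objective.} The regret against an arm $m$ and the pseudo-regret are
\[
R_T(m)=\frac12\sum_{t=1}^T\big(P_t(m,k_{+1,t})+P_t(m,k_{-1,t})-1\big),\qquad
\Rbar=\max_{m\in[K]}\E[R_T(m)].
\]

\section{Warm-Up: An Exact Formula for the Regret}

Algorithm~\ref{alg:bdb} recalls \algbdb. Its regularizer is that of Tsallis-INF with importance-weighted estimators,
\begin{equation}\label{eq:psi}
\Psi_t(w)=-2\sqrt t\,\sum_{k=1}^K\Big(\sqrt{w_k}-\frac{w_k}2\Big).
\end{equation}
The prefactor is misprinted in \citet{SG22}; see Remark~\ref{rem:psi}. For fixed $T$ the arms and losses take finitely many values, so all expectations below are finite.

\begin{algorithm}[h]
\caption{\algbdb\ \citep{SG22}}\label{alg:bdb}
\begin{algorithmic}[1]
\STATE Set $\hL_{i,0}=0\in\mathbb R^K$ for $i\in\cI$.
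\FOR{$t=1,\dots,T$}
\STATE For $i\in\cI$, let $p_{i,t}$ minimize $\langle w,\hL_{i,t-1}\rangle+\Psi_t(w)$ over probability vectors $w$.
\STATE Draw $k_{+1,t}\sim p_{+1,t}$ and $k_{-1,t}\sim p_{-1,t}$ independently, and play this duel.
\STATE For $i\in\cI$, set $\hL_{i,t}=\hL_{i,t-1}+\dfrac{\ell_{i,t}}{p_{i,t}(k_{i,t})}\,e_{k_{i,t}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Main Ideas.} In the variable $\sqrt w$ the objective on line~3 is quadratic, so its increments can be computed exactly. Fix a comparator arm $m$. Let $x_{i,t}=\sqrt{p_{i,t}}$ for $t\le T$, and set $x_{i,T+1}=e_m$.

\begin{lem}\label{lem:id}
For $t\le T$ the coordinates of $x_{i,t}$ are positive, and
\[
\E[R_T(m)]=\frac12\sum_{i\in\cI}\sum_{t=1}^T\E\big[s_{i,t}+\delta_t\,h(x_{i,t})\big],
\]
where the \emph{stability terms} $s_{i,t}$ are defined by
\[
s_{i,t}=\ell_{i,t}\bigg(1-\frac{x_{i,t+1}(k_{i,t})^2}{x_{i,t}(k_{i,t})^2}\bigg)
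-\sqrt t\,\sum_{k=1}^K\frac{\big(x_{i,t}(k)-x_{i,t+1}(k)\big)^2}{x_{i,t}(k)}.
\]
\end{lem}

\begin{proof}
Fix a player and drop the index $i$. Up to a constant, the objective on line~3 is $F_t(\sqrt w)$, where
\[
F_t(y)=\sum_k\hL_{t-1}(k)\,y(k)^2-2\sqrt t\,h(y),\qquad y\in S.
\]
Choose $\nu<\min_k\hL_{t-1}(k)$ so that the vector $x(k)=\sqrt t/(\hL_{t-1}(k)-\nu)$ has norm one. This is possible because the norm increases continuously from $0$ to $\infty$ with $\nu$. Substituting $\hL_{t-1}(k)=\nu+\sqrt t/x(k)$ and using $\|y\|=1$ gives
\[
F_t(y)=F_t(x)+\sqrt t\,\sum_k\frac{(x(k)-y(k))^2}{x(k)}.
\]
In particular $x_t=x$, which is positive. Moreover, $F_{t+1}(y)=F_t(y)+\ell_t\,y(k_t)^2/x_t(k_t)^2-\delta_{t+1}h(y)$. Taking $y=x_{t+1}$ in these two identities yields
\[
F_{t+1}(x_{t+1})-F_t(x_t)=\ell_t-s_t-\delta_{t+1}h(x_{t+1}).
\]
Sum over $t\le T$. Since $F_1(x_1)=-\delta_1h(x_1)$, $h(e_m)=0$ and $F_{T+1}(e_m)=\hL_T(m)$, we get
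\[
\sum_{t=1}^T\ell_t-\hL_T(m)=\sum_{t=1}^T\big(s_t+\delta_th(x_t)\big).
\]
Now add the two players and take expectations. By \eqref{eq:losses} their losses total $T$, and independence of the two draws gives $\E[\hL_{i,T}(m)]=\sum_t\E[1-P_t(m,k_{-i,t})]$. The left side therefore becomes $2\E[R_T(m)]$.
\end{proof}

The ingredients of this lemma are known. The telescoping is the usual one for follow-the-regularized-leader \citep{Orabona19}. The weighted sum of squares is the Bregman divergence of the Tsallis entropy, written as in \citet{ILTW25}. The last step is the regret decomposition of \citet[Theorem~2]{SG22}.

\section{From Two Players to One Duel}

Fix any arm $k^*$, not necessarily equal to $m$, and put
\[
A_{i,t}=\sum_{k\ne k^*}x_{i,t}(k),\qquad\text{so that}\qquad
h(x_{i,t})=A_{i,t}-\big(1-x_{i,t}(k^*)\big).
\]
We want a regret bound in terms of $A_{i,t}$ alone. The negative term in $h$ leaves room for an extra $(1-x_{i,t}(k^*))/\sqrt t$ in the stability term. This is enough when the players are taken together.

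\begin{lem}\label{lem:duel}
For every $t\le T$,
\[
\E_t[s_{+1,t}+s_{-1,t}]\le\frac1{\sqrt t}\sum_{i\in\cI}\big(A_{i,t}+1-x_{i,t}(k^*)\big).
\]
\end{lem}

\begin{proof}
Let $d_i=x_{i,t}-x_{i,t+1}$ and $z_i=x_{i,t}(k_{i,t})\in(0,1]$, and drop the index $t$. Define
\[
b_i=\begin{cases}1/z_i&\text{if }k_i\ne k^*,\\ (1-z_i)/z_i^2&\text{if }k_i=k^*.\end{cases}
\]
Player $i$ draws arm $k$ with probability $x_i(k)^2$, so $\E_t[b_i]=A_i+1-x_i(k^*)$. It thus suffices to show that $\sqrt t\,(s_{+1}+s_{-1})\le b_{+1}+b_{-1}$ for every outcome. From $1-r^2\le2(1-r)$ we have
\begin{equation}\label{eq:quad}
s_i\le\frac{2\ell_i\,d_i(k_i)}{z_i}-\sqrt t\,\sum_k\frac{d_i(k)^2}{x_i(k)}.
\end{equation}

\emph{Case 1: at least one player does not draw $k^*$.} Keep only the term $k=k_i$ in \eqref{eq:quad} and complete the square:
\begin{equation}\label{eq:crude}
s_i\le\frac{\ell_i^2}{\sqrt t\,z_i}.
\end{equation}
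Since $\ell_{+1}^2+\ell_{-1}^2\le1$ and $1/z_i\ge1$,
\[
\sqrt t\,(s_{+1}+s_{-1})\le\max\Big\{\frac1{z_{+1}},\frac1{z_{-1}}\Big\}
\le\frac1{z_{+1}}+\frac1{z_{-1}}-1\le b_{+1}+b_{-1}.
\]
The last step holds because $b_i=1/z_i$ for one player and $b_i\ge1/z_i-1$ for the other.

\emph{Case 2: both players draw $k^*$.} Fix a player and drop the index $i$. Both $x$ and $x-d$ are unit vectors, so $2\langle x,d\rangle=\|d\|^2$. Hence $a=e_{k^*}/z-x$ satisfies
\[
\frac{2d(k^*)}z=2\langle a,d\rangle+\|d\|^2,\qquad \|a\|^2=\frac{1-z^2}{z^2}\le2b.
\]
Insert this in \eqref{eq:quad}, use $x(k)\le1$, and complete the square:
\begin{equation}\label{eq:tie}
s\le2\ell\langle a,d\rangle-(\sqrt t-\ell)\|d\|^2\le\frac{\ell^2\|a\|^2}{\sqrt t-\ell}\le\frac{2\ell^2\,b}{\sqrt t-\ell}.
\end{equation}
The two arms coincide, so $\ell=1/2$ and $s\le b/(2\sqrt t-1)\le b/\sqrt t$.
\end{proof}

Inequality \eqref{eq:crude} is the standard stability bound for the Tsallis entropy. Subtracting $x$ in the definition of $a$ plays the role of the loss shift in \citet{ZS21} and \citet{LO25}. What we believe to be new is the pooling of the players in Case~1. It confines the shift to a single outcome, where the loss is small enough for \eqref{eq:tie} to suffice from the first round on.

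\section{Best-of-Both Dueling: The Main Theorem}

\begin{thm}\label{thm:main}
For every $T\ge1$ and every sequence of preference matrices, possibly chosen adaptively, Algorithm~\ref{alg:bdb} satisfies
\[
\Rbar\le4\sqrt{(K-1)T}.
\]
Suppose in addition that $\Delta\in[0,1]^K$ vanishes at exactly one arm $k^*$, that $C\ge0$, and that
\begin{equation}\label{eq:self}
\Rbar\ge\frac12\,\E\bigg[\sum_{t=1}^T\sum_{k\ne k^*}\big(p_{+1,t}(k)+p_{-1,t}(k)\big)\Delta_k\bigg]-C.
\end{equation}
Then
\[
\Rbar\le H+\min\big\{C,\sqrt{HC}\big\},\qquad\text{where}\quad H=\sum_{k\ne k^*}\frac{4\log T+9}{\Delta_k}.
\]
In particular, \eqref{eq:old1} and \eqref{eq:old2} hold.
\end{thm}

It only remains to insert Lemma~\ref{lem:duel} into Lemma~\ref{lem:id} and sum, which is done in Appendix~\ref{app:main}. The self-bounding technique used there comes from \citet{WL18} and \citet{ZS21}, and its two-player form \eqref{eq:self} from \citet{SG22}.

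\begin{rem}\label{rem:psi}
Theorem~3 of \citet{SG22} prints the prefactor in \eqref{eq:psi} as $+\sqrt t/8$. This cannot be intended, since the regularizer would be concave and the regret could be linear. The constants in that theorem are taken from the importance-weighted case of \citet[Theorem~1]{ZS21}, where the prefactor is $-4/\eta_t$ with $\eta_t=2/\sqrt t$. This is \eqref{eq:psi}. The rate $\eta_t=4/\sqrt t$, named in the appendix of \citet{SG22}, is the one that \citet{ZS21} use with a different, reduced-variance estimator.

Appendix~\ref{app:variants} gives the example with linear regret. It also shows that our proof covers every positive multiple of \eqref{eq:psi}, with other constants, and that \eqref{eq:old1} and \eqref{eq:old2} still hold if duels between identical arms are decided by a fair coin. None of this is needed for Theorem~\ref{thm:main}.
\end{rem}

\section{Improvements Over the Existing Bounds}

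Theorem~\ref{thm:main} sharpens both corollaries of \citet{SG22}. In this section $P$ is a fixed preference matrix with a Condorcet winner $k^*$, meaning that $\Delta_k=P(k^*,k)-1/2>0$ for all $k\ne k^*$. The expected regret against $k^*$ under $P$ is $N=\frac12\sum_{t}\E[\Delta_{k_{+1,t}}+\Delta_{k_{-1,t}}]$, and \eqref{eq:self} reads $\Rbar\ge N-C$.

\subsection{Stochastic Preferences with a Condorcet Winner}

If $P_t=P$ for all $t$, then $\Rbar\ge\E[R_T(k^*)]=N$, so \eqref{eq:self} holds with $C=0$.

\begin{corollary}
In the stochastic setting, $N\le\Rbar\le\sum_{k\ne k^*}(4\log T+9)/\Delta_k$.
\end{corollary}

\subsection{Corrupted Preferences}

At each round let $o_t$ be a fresh table of outcomes drawn from $P$, with $o_t(k,k')=1-o_t(k',k)$ indicating that $k$ beats $k'$, and with $1/2$ on the diagonal. Before the arms are drawn, an adversary replaces $o_t$ by another such table $\tilde o_t$, subject to $\sum_t\sum_{k\ne k^*}|o_t(k^*,k)-\tilde o_t(k^*,k)|\le C$. The learner then faces the preference matrices $P_t=\tilde o_t$, and for these $\Rbar\ge\E[R_T(k^*)]\ge N-C$. So \eqref{eq:self} holds and $N\le\Rbar+C$.

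\begin{corollary}
With total corruption at most $C$, the regret for the uncorrupted preferences satisfies $N\le H+C+\min\{C,\sqrt{HC}\}\le H+2C$.
\end{corollary}

\section{Discussions}

The reduction from MAB to DB uses the complementarity of the two losses once, to split the regret between the players. Using it a second time, in the stability estimate, makes the refined MAB analysis unnecessary and removes its lower-order terms.

\textbf{Future Works.} Lemma~\ref{lem:duel} bounds a sum over two players, so it does not give the same constants for a single Tsallis-INF learner. It would be interesting to know whether a similar pooling helps in general zero-sum games, where the payoff at equilibrium need not be $1/2$, or in duels with several optimal arms.

\begin{thebibliography}{11}

\bibitem[Ailon et~al.(2014)]{Ailon14}
N.~Ailon, Z.~Karnin, and T.~Joachims.
Reducing dueling bandits to cardinal bandits.
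In \emph{International Conference on Machine Learning}, pages 856--864, 2014.

\bibitem[Akash et~al.(2026)]{AGS26}
S.~Akash, P.~Gajane, and J.~Singh.
Best-of-both-worlds multi-dueling bandits: Unified algorithms for stochastic and adversarial preferences under Condorcet and Borda objectives.
arXiv:2603.18972, 2026.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{Conference on Learning Theory}, 2009.

\bibitem[Ito et~al.(2025)]{ILTW25}
S.~Ito, H.~Luo, T.~Tsuchiya, and Y.~Wu.
Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback.
arXiv:2502.17625, 2025.

\bibitem[Lee and Orabona(2025)]{LO25}
W.-C. Lee and F.~Orabona.
A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates.
arXiv:2511.11211, 2025.

\bibitem[Masoudian and Seldin(2021)]{MS21}
S.~Masoudian and Y.~Seldin.
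Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions.
In \emph{Conference on Learning Theory}, 2021.

\bibitem[Orabona(2019)]{Orabona19}
F.~Orabona.
A modern introduction to online learning.
arXiv:1912.13213, 2019.

\bibitem[Saha and Gaillard(2022)]{SG22}
A.~Saha and P.~Gaillard.
Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences.
arXiv:2202.06694, 2022.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Yue et~al.(2012)]{Yue12}
Y.~Yue, J.~Broder, R.~Kleinberg, and T.~Joachims.
The $K$-armed dueling bandits problem.
\emph{Journal of Computer and System Sciences}, 78(5):1538--1556, 2012.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin.
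Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

\end{thebibliography}

\appendix
\section*{\centering\large Supplementary Material}

\section{Regret Analysis of Algorithm~\ref{alg:bdb}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma_t=\delta_t+1/\sqrt t\le2\delta_t$. Insert Lemma~\ref{lem:duel} into Lemma~\ref{lem:id}. The nonnegative quantity $1-x_{i,t}(k^*)$ appears with coefficient $1/\sqrt t-\delta_t\le0$ and can be dropped. What remains does not depend on $m$, so for every arm $k^*$,
\begin{equation}\label{eq:master}
\Rbar\le\frac12\,\E\bigg[\sum_{i\in\cI}\sum_{t=1}^T\sum_{k\ne k^*}\gamma_t\sqrt{p_{i,t}(k)}\bigg].
\end{equation}

\noindent\textbf{Adversarial regime.} We have $\sum_{k\ne k^*}\sqrt{p_{i,t}(k)}\le\sqrt{K-1}$ and $\sum_t\gamma_t\le2\sum_t\delta_t=4\sqrt T$. This gives the first bound.

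\medskip
\noindent\textbf{Self-bounding regime.} We have $\gamma_1=3$, and $\gamma_t^2\le4\delta_t^2\le4\int_{t-1}^t du/u$ for $t\ge2$ by Jensen's inequality. Thus $\sum_t\gamma_t^2\le9+4\log T$. Write each summand of \eqref{eq:master} as $(\gamma_t/\sqrt{\Delta_k})\cdot\sqrt{\Delta_kp_{i,t}(k)}$. The Cauchy--Schwarz inequality and \eqref{eq:self} give
\[
\Rbar\le\sqrt H\,\bigg(\frac12\,\E\sum_{i\in\cI}\sum_{t=1}^T\sum_{k\ne k^*}\Delta_k\,p_{i,t}(k)\bigg)^{1/2}\le\sqrt{H(\Rbar+C)}.
\]
If $\Rbar\le H$ we are done. Otherwise, squaring gives $\Rbar(\Rbar-H)\le HC$. The factor $\Rbar$ is at least $H$ and at least $\Rbar-H$, so $\Rbar-H\le\min\{C,\sqrt{HC}\}$.
\end{proof}

\section{Other Conventions}\label{app:variants}

This appendix proves the side claims of Remark~\ref{rem:psi}.

\paragraph{The printed sign} With prefactor $+\sqrt t/8$ the objective on line~3 is strictly concave, so its minimizers are vertices. Each player then plays, with probability one, an arm of least accumulated loss. Take $K=2$ and $P_t(1,2)=1$, and let $n$ be the number of rounds in which both play arm~$1$. A player adds to the total of arm~$1$ only when it does not exceed that of arm~$2$, so
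\[
n/2\le\hL_{+1,T}(1)\le\hL_{+1,T}(2)+1\le T-n+1.
\]
Hence $T-n\ge(T-2)/3$. Each of these $T-n$ rounds costs at least $1/4$, so $R_T(1)\ge(T-2)/12$.

\medskip
For the other two claims we use the following observation. Suppose that \eqref{eq:master} holds after its right side is multiplied by $M$ and then increased by $B$. Under \eqref{eq:self}, the argument of Appendix~\ref{app:main} gives $\Rbar\le M\sqrt{H(\Rbar+C)}+B\le\frac12(M^2H+\Rbar+C)+B$, that is,
\begin{equation}\label{eq:perturbed}
\Rbar\le M^2H+C+2B.
\end{equation}

\paragraph{Other learning rates} Use $c\Psi_t$ with $c>0$, and let $M=\max\{c,1/c\}$. Correcting only the printed sign corresponds to $c=1/16$, and $\eta_t=4/\sqrt t$ to $c=1/2$. Lemma~\ref{lem:id} holds with $c\sqrt t$ and $c\delta_t$ in place of $\sqrt t$ and $\delta_t$. Lemma~\ref{lem:duel} holds with $c\sqrt t$ in place of $\sqrt t$ whenever $c\sqrt t\ge1$. There are fewer than $c^{-2}$ other rounds, and in them $s_{+1,t}+s_{-1,t}\le1$ because $s_{i,t}\le\ell_{i,t}$. Since $h$ and the bound of Lemma~\ref{lem:duel} are nonnegative, \eqref{eq:master} holds with the factor $M$ and with $B=1/(2c^2)$. Therefore $\Rbar\le4M\sqrt{(K-1)T}+1/(2c^2)$ always, and $\Rbar\le M^2H+C+c^{-2}$ under \eqref{eq:self}. We claim the constants of \eqref{eq:old1} and \eqref{eq:old2} only for $c=1$.

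\paragraph{A fair coin for identical arms} Let $c=1$, and suppose that when the arms coincide a fair coin assigns the losses $0$ and $1$. Then \eqref{eq:losses}, Lemma~\ref{lem:id} and \eqref{eq:crude} remain valid, the last for every outcome. They give $\E_t[s_{i,t}]\le\sum_kx_{i,t}(k)/\sqrt t\le\sqrt{K/t}$. Since also $h\le\sqrt K$, we get $\Rbar\le\sqrt K\sum_t\gamma_t\le4\sqrt{KT}$, which implies \eqref{eq:old1}.

In Lemma~\ref{lem:duel} only Case~2 changes. For $t\ge2$, averaging \eqref{eq:tie} over the coin bounds the mean of $s_i$ by
\[
\frac{b_i}{\sqrt t-1}=\frac{b_i}{\sqrt t}+\frac{b_i}{t-\sqrt t}\le\frac{b_i}{\sqrt t}+\frac{2b_i}{t-1}.
\]
Case~2 has conditional probability at most $p_{i,t}(k^*)$, and in it $b_i\le1/p_{i,t}(k^*)$. So round $t\ge2$ adds at most $2/(t-1)$ to \eqref{eq:master}. Round~$1$ adds at most $1/2$, since $s_{+1,1}+s_{-1,1}\le1$. Thus \eqref{eq:perturbed} holds with $M=1$ and $B=2\log T+5/2$. This gives $\Rbar\le H+4\log T+5+C$, which implies \eqref{eq:old2}.

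\end{document}
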